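\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\RPM}[1]{\mathcal{R}_{#1}}
\newcommand{\CRP}{\operatorname{ColRP}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\lead}{\operatorname{lead}}
\newcommand{\sO}{\widetilde{O}}

\title{Testing Total Nonnegativity in Quasi-Linear Time\\ for Matrices of Small Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix is totally nonnegative when none of its minors is negative. The
classical tests use $O(n^3)$ arithmetic operations on an $n\times n$ matrix,
and $\sO(n^4b)$ bit operations when its entries are $b$-bit integers.
We first show that small integers force a rank structure. In a totally
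nonnegative matrix of $b$-bit integers, the south-west and north-east blocks
at any non-zero entry of the rank profile matrix have rank less than $8b$,
whatever the dimensions.
We deduce a deterministic test in $\sO(mnb^3)$ bit operations for $m\times n$
integer matrices of any rank. This is quasi-linear in the size of the dense
input when $b$ is polylogarithmic.
Second, for arbitrary real entries, we show that the exponent of the problem
on algebraic computation trees equals that of matrix multiplication.
\end{abstract}

\section{Introduction}

Matrices with nonnegative minors arise in interpolation, geometric design,
probability, combinatorics and Lie theory~\cite{FJ,FZ}. Their definition
involves exponentially many inequalities, and recognizing them is the first
computational question of the subject. As many of the minors may vanish, it is
a question for exact arithmetic.

A real matrix is \emph{totally nonnegative} (TN) if all its minors are
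nonnegative, and \emph{totally positive} (TP) if they are all positive.
The \emph{column rank profile} $\CRP(A)$ is the set of indices of the columns
of $A$ that are not combinations of earlier columns. Equivalently, it is the
set of positions of the first non-zero entries of the non-zero vectors in the
row space of $A$.
The \emph{rank profile matrix} $\RPM{A}$ of Dumas, Pernet and
Sultan~\cite{DPS15} is the $0/1$ matrix whose number of ones in the first $i$
rows and $j$ columns is, for all $i$ and $j$, the rank of the same block of $A$.

\paragraph{Total nonnegativity and elimination}
Polynomial time tests rest on Whitney's reduction theorem~\cite{Whitney}.
Cryer~\cite{Cryer} and Gasca and Pe\~na~\cite{GP} turned it into eliminations
between neighbouring rows, which use $O(n^3)$ arithmetic operations.
Cauchon's algorithm gives another test~\cite{GLL}, also cubic in its condensed
form~\cite{AG}, and Dodgson condensation tests total positivity in cubic
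time~\cite{CJ}. On integer input these methods handle quotients of minors,
hence numbers of $\sO(nb)$ bits, for a total of $\sO(n^4b)$ bit operations.
We know of no better published bounds for general matrices.

More is known for special classes. TN matrices of zeros and ones are described
by forbidden sub-matrices~\cite{BK}. The elimination can be accelerated on
quasiseparable matrices, whose off-diagonal blocks have small
rank~\cite{Gemignani}. Pernet~\cite{Pernet} showed how rank profile matrices
detect and represent this structure.

\medskip
In this paper we show that, for integer matrices, such a structure need not be
assumed: it follows from total nonnegativity.
Section~\ref{sec:elim} recasts the classical elimination in a row by row form
that reveals the rank profile matrix.
In Section~\ref{sec:structure} we prove that a TP integer matrix of even order
$h$ has an entry at least $2^{h/4}$. We deduce that in a TN matrix of $b$-bit
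integers the blocks on either side of each pivot have rank $O(b)$.
Section~\ref{sec:integer} then runs the elimination on only $O(b)$ columns at a
time, selected by the rank profiles of these blocks. These two sections contain
the main new results.
Section~\ref{sec:real} treats real entries, by combining the elimination with
a recursion of Sch\"onhage~\cite{Schonhage} and a lower bound of
Andrews~\cite{Andrews}. Table~\ref{tab:costs} collects the bounds.

\begin{table}[htb]\small\centering
\begin{tabular}{llll}
\toprule
Entries & Cost measure & Classical & Here\\
\midrule
$b$-bit integers & bit op., deterministic & $\sO(n^4b)$ & $\sO(n^2b\min(b,n)^2)$\\
$b$-bit integers & bit op., Monte Carlo & $\sO(n^4b)$ & $\sO(n^{\omega+1}b)$\\
real numbers & arithmetic op., sign tests & $O(n^3)$ & $O(n^\omega)$ and $\Omega(n^{\omega_0})$\\
\bottomrule
\end{tabular}
\caption{Testing whether an $n\times n$ matrix is totally nonnegative}
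\label{tab:costs}
\end{table}

Throughout, $A$ is $m\times n$ of rank $r$. We write $A_{i..i',j..j'}$ for a
contiguous block, with $*$ for a full range, and the columns of a block keep
their numbers in $A$. The entries of a row vector $x$ are $x[j]$, and
$\lead(x)$ is the position of the first non-zero one. A $b$-bit integer has
absolute value less than $2^b$, with $b\ge1$. The notation $\sO$ hides powers of
$\log(mnb)$. We let $\omega>2$ be any feasible exponent for matrix
multiplication over $\mathbb{Q}$. The infimum $\omega_0$ of these exponents is
the same over all fields of characteristic zero.

\section{Elimination between neighbouring rows}\label{sec:elim}

We use two classical facts.
\begin{description}
\item[Whitney's theorem~\cite{Whitney,FJ}.] Let $X$ be TN, with $X_{i-1,1}>0$,
$X_{i,1}>0$ and $X_{i',1}=0$ for $i'>i$. Subtract from row $i$ the multiple of
row $i-1$ that cancels $X_{i,1}$. The result is TN.
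\item[Lindstr\"om's lemma~\cite{Lindstrom,FZ}.] Take an acyclic weighted network
drawn without crossings in a disc. Suppose that going round the boundary one
meets the sources in decreasing order, then the sinks in increasing order.
The path matrix records the total weight of the paths from each source to each
sink. Each of its minors is the total weight of the families of vertex-disjoint
paths joining the corresponding sources and sinks.
\end{description}

Algorithm~\ref{alg:insert} reads the rows in order. For each column $c$ it
stores the most recent vector $u_c$ that had its first non-zero entry in that
column.

\begin{definition}
Row $i$ \emph{visits} column $c$ if Algorithm~\ref{alg:insert} defines
$\lambda_{i,c}$. It \emph{skips} $c$ if it does not visit $c$ but visits a
column to the right of $c$. The first visit $(i,c)$ of a column is a
\emph{pivot}. A column is \emph{open} if it has been visited and has not been
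skipped.
\end{definition}

\begin{algorithm}[htb]
\caption{Row insertion}\label{alg:insert}
\begin{algorithmic}[1]
\For{$i=1,\dots,m$}
  \State $x\gets A_{i,*}$
  \While{$x\ne0$}
    \State $c\gets\lead(x)$;\quad $\lambda_{i,c}\gets x[c]$;\quad $v_{i,c}\gets x/\lambda_{i,c}$
    \State \textbf{if} $\lambda_{i,c}<0$ or an earlier row skips $c$ \textbf{then} reject\label{line:reject}
    \State \textbf{if} $u_c$ is defined \textbf{then} $x\gets v_{i,c}-u_c$ \textbf{else} $x\gets0$
    \State $u_c\gets v_{i,c}$
  \EndWhile
\EndFor
\State accept
\end{algorithmic}
\end{algorithm}

A pivot is the last visit of its row, and that row skips all unvisited columns
to its left. Hence, as long as there is no rejection, successive pivots move
strictly down and to the right. The skipped columns are then exactly the
non-open columns to the left of the last pivot.

\begin{example}
Below, $\Lambda$ is the table of the $\lambda_{i,c}$, with dots at unvisited
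positions and pivots in bold:
\[
A=\begin{bmatrix}1&1&0\\1&2&1\\1&2&1\\0&1&2\end{bmatrix},\qquad
\Lambda=\begin{bmatrix}\mathbf1&\cdot&\cdot\\1&\mathbf1&\cdot\\1&\cdot&\cdot\\\cdot&1&\mathbf1\end{bmatrix}.
\]
Row 3 skips nothing, so column 2 stays open. Row 4 skips column 1.
\end{example}

\begin{lemma}\label{lem:LU}
Suppose that Algorithm~\ref{alg:insert} accepts $A$, and let $U$ have as rows
the vectors $v_{i,c}$ of the successive pivots. Then $A=LU$, where $L$ is the
path matrix of a planar network with positive weights. Moreover $L$ is in column
echelon form, $U$ is in row echelon form, both have positive leading entries,
and the pivots are the ones of $\RPM{A}$.
\end{lemma}

\begin{proof}
Draw a vertex at each visit of the $m\times n$ grid. Add a source on the top
border above each pivot, and a sink on the left border of each row. In each
visited column, join the source and the consecutive visits by downward edges of
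weight $1$. From each visit $(i,c)$ draw an edge of weight $\lambda_{i,c}>0$ to
the next vertex on its left.

A horizontal edge passes only over skipped positions. There is no visit below
such a position, so no vertical edge passes over it. The network is therefore
planar, and Lindstr\"om's lemma applies.

If the visit $(i,c)$ is not a pivot, then
\begin{equation}\label{eq:rec}
v_{i,c}=v_{i',c}+\lambda_{i,c'}\,v_{i,c'},
\end{equation}
where $(i',c)$ is the previous visit of the column and $(i,c')$ is the next
visit of the row. The second term is absent when there is no next visit.
A non-zero row $A_{i,*}$ equals $\lambda_{i,c}v_{i,c}$ at its first visit.
Thus $A=LU$, where $L_{i,t}$ is the total weight of the paths from source $t$
to sink $i$.

Let $(i_t,c_t)$ be the $t$-th pivot. Source $t$ reaches sink $i_t$ and no
higher sink, and row $t$ of $U$ starts with a $1$ in column $c_t$. This gives
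the echelon forms. If $p$ pivots have $i_t\le i$ and $q$ pivots have
$c_t\le j$, they show that
$\rank A_{1..i,1..j}=\rank U_{1..p,1..j}=\min(p,q)$.
This is the number of pivots in that block.
\end{proof}

The following criterion is a form of those in~\cite{Cryer,GP}. Up to symmetry,
the pattern of visits is a Cauchon diagram~\cite{GLL}, and the network above is
the one that Postnikov~\cite{Postnikov} attaches to such a diagram.

\begin{theorem}\label{thm:criterion}
A real matrix $A$ is TN if and only if Algorithm~\ref{alg:insert} accepts both
$A$ and $A^T$. In that case the matrix $U$ of Lemma~\ref{lem:LU} is TN.
\end{theorem}

\begin{proof}
Let $A$ be TN, and run the algorithm without line~\ref{line:reject}. Let row $i$
of $X^{(c)}$ be the value of $x$ once row $i$ has made all its visits to columns
less than $c$. Then $X^{(1)}=A$, and the first $c-1$ columns of $X^{(c)}$ are
zero.

Assume that $X^{(c)}$ is TN. If no row visits $c$, then $X^{(c+1)}=X^{(c)}$.
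Otherwise let $i_1<\dots<i_q$ be the rows visiting $c$. Their entries in column
$c$ are non-zero, hence positive. Any other row of $X^{(c)}$ above $i_q$ is
zero, since it would otherwise form a negative $2\times2$ minor with row $i_q$.
So no row above $i_q$ skips $c$, and column $c$ causes no rejection.

To obtain $X^{(c+1)}$, scale the rows $i_1,\dots,i_q$ by positive numbers,
subtract row $i_{l-1}$ from row $i_l$ for $l=q,\dots,2$, and set row $i_1$ to
zero. Once zero rows and columns are ignored, each subtraction is covered by
Whitney's theorem. Hence $X^{(c+1)}$ is TN. By induction $A$ is accepted, and
so is $A^T$.

Conversely, if both are accepted, Lemma~\ref{lem:LU} gives two rank
factorizations $A=LU=L'U'$ in which $L$ and $U'$ are TN. Thus $L'=LG$ and
$U=GU'$ for an invertible $G$. As $L$ and $L'$ are in column echelon form, $G$
is lower triangular. As $U$ and $U'$ are in row echelon form, $G$ is upper
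triangular. All leading entries being positive, $G$ is a positive diagonal
matrix. So $U$ is TN, and so is $A$ by the Cauchy--Binet formula.
\end{proof}

We also need to control the size of the numbers, whether or not $A$ is TN.

\begin{lemma}\label{lem:size}
Each vector $v_{i,c}$ stored by Algorithm~\ref{alg:insert} is the last non-zero
row of the reduced row echelon form of $A_{p..i,*}$, for some $p\le i$.
\end{lemma}

\begin{proof}
Give a date to $x$ and to every defined $u_c$, open or not. At the start of row
$i$, the date of $x$ is $i$. At a visit, the new $u_c$ takes the date of $x$,
and the new $x$ takes the date of the old $u_c$, if there is one.

We claim that, between two rows, an open column has a larger date than every
column to its right. Assume this before row $i$. Let $c_1<c_2<\cdots$ be the
columns in which this row stores a vector. They are open, except for a final
pivot, so their old dates satisfy $d_1>d_2>\cdots$. Put $d_0=i>d_1$.
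Column $c_l$ receives the date $d_{l-1}$. From that moment to the end of the
row, all dates to its right are at most $d_l$, and there are none if $(i,c_l)$
is a pivot. Any other column that remains open lies to the right of all visits
of row $i$, where nothing has changed. This proves the claim.

A non-pivot visit thus replaces two vectors $x,u_c$ with dates $d>d'$ by
$x/\lambda$ and $x/\lambda-u_c$, with dates $d$ and $d'$. For every $p$ this
preserves the span of the vectors dated at least $p$, and so does a pivot.
By induction this span is the row space of $A_{p..i,*}$.

Take $p=d_{l-1}$ just after the visit to $c_l$. Then $x$ is zero or has a date
less than $p$, so this row space is spanned by stored vectors. Their first
non-zero entries are in distinct columns, of which $c_l$ is the last. Hence
$v_{i,c_l}$ is the last non-zero row of the reduced echelon form.
\end{proof}

By Cramer's rule, the entries of a stored vector are quotients of minors of $A$
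with a common denominator. Every non-zero value of $x$ is a row of $A$ or a
difference of two stored vectors. For $b$-bit integer entries, the numerators
and denominators met by Algorithm~\ref{alg:insert} therefore have at most
\begin{equation}\label{eq:beta}
\beta=O\bigl(\mu(b+\log\mu)\bigr)\ \text{bits},\qquad \mu=\min(m,n).
\end{equation}

\section{How small entries constrain rank profiles}\label{sec:structure}

We first show that TP integer matrices have exponentially large entries. The
minors in the proof are those used by Volkov~\cite{Volkov} for Zamolodchikov
periodicity, and averaging such a recurrence over its period is an idea used
in~\cite{GaPy}.

\begin{theorem}\label{thm:growth}
A totally positive integer matrix of even order $h$ has an entry at least
$2^{h/4}$.
\end{theorem}

\begin{proof}
Let $B$ be the matrix and $M$ its largest entry. Form the $h\times2h$ matrix
$[\,I_h\ \ B'\,]$, where $B'_{i,j}=(-1)^{h-i}B_{h+1-i,j}$. For a set $S$ of $h$
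columns, let $[S]$ be the maximal minor on these columns, taken in increasing
order. It equals a minor of $B$ of order $|S\cap\{h+1,\dots,2h\}|$, the empty
minor being $1$~\cite[\S3]{Postnikov}. The determinant of a TN matrix is at most
the product of its diagonal entries~\cite{FJ}, so
\begin{equation}\label{eq:range}
1\le[S]\le M^{|S\cap\{h+1,\dots,2h\}|}.
\end{equation}

Read column indices modulo $2h$. For $0\le p,q\le h$ put
\begin{align*}
S_t(p,q)&=\{t+1,\dots,t+p\}\cup\{t+p+q+1,\dots,t+q+h\},\\
g(p,q)&=\frac1{2h}\sum_{t=1}^{2h}\log_2[S_t(p,q)].
\end{align*}
Each column belongs to exactly $h$ of the $2h$ rotations of a set of size $h$.
Hence~\eqref{eq:range} gives
\begin{equation}\label{eq:g}
0\le g(p,q)\le\tfrac h2\log_2M.
\end{equation}

Let $1\le p,q\le h-1$. The columns $t+1$, $t+p+1$, $t+p+q+1$ and $t+q+h+1$ are
distinct and in cyclic order. The three-term Pl\"ucker relation for them, with
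common part $S_t(p,q)\cap S_{t+1}(p,q)$, is
\begin{align*}
[S_t(p,q)]\,[S_{t+1}(p,q)]={}&[S_t(p+1,q)]\,[S_{t+1}(p-1,q)]\\
&+[S_t(p,q+1)]\,[S_{t+1}(p,q-1)].
\end{align*}
Apply $y+z\ge2\sqrt{yz}$ to the right-hand side, take logarithms, and average
over $t$. This yields
\begin{equation}\label{eq:super}
4g(p,q)-g(p+1,q)-g(p-1,q)-g(p,q+1)-g(p,q-1)\ge2.
\end{equation}
The function
\[
f(p,q)=\frac{h^2}8-\frac{(p-h/2)^2+(q-h/2)^2}2
\]
satisfies~\eqref{eq:super} with equality, and $f\le0\le g$ on the boundary of
the square $\{0,\dots,h\}^2$. At an interior point, $g-f$ is at least the mean of
its values at the four neighbours. Its minimum is therefore attained on the
boundary, and $g\ge f$ everywhere. In particular $g(h/2,h/2)\ge h^2/8$, and
\eqref{eq:g} gives $\log_2M\ge h/4$.
\end{proof}

Next, many open columns produce a large TP sub-matrix.

\begin{lemma}\label{lem:grid}
Let $A$ be TN. If $2h-1$ columns are open after some row, then $A$ has a TP
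sub-matrix of order $h$, not necessarily contiguous.
\end{lemma}

\begin{proof}
Let these columns be $d_1<\dots<d_{2h-1}$, with pivots in rows
$p_1<\dots<p_{2h-1}$. Put $I=\{p_h,\dots,p_{2h-1}\}$ and $J=\{d_1,\dots,d_h\}$.
A row of $I$ has its pivot in column $d_h$ or beyond, and skips no column of
$J$. So every position in $I\times J$ is a visit.

Choose $i_1<\dots<i_l$ in $I$ and $j_1<\dots<j_l$ in $J$. In the network of
Lemma~\ref{lem:LU}, let the $a$-th path go down from the source of column $j_a$
to $(i_a,j_a)$, and then left to sink $i_a$. These paths are vertex-disjoint,
so the corresponding minor of $L$ is positive. The sub-matrix of $U$ on the same
sources and on the columns $j_1,\dots,j_l$ is unit upper triangular. Thus one
term in the Cauchy--Binet expansion of the chosen minor of $A=LU$ is positive.
The other terms are nonnegative, because $L$ and $U$ are TN.
\end{proof}

\begin{theorem}\label{thm:structure}
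Let $A$ be a TN matrix of $b$-bit integers. After every row of
Algorithm~\ref{alg:insert}, fewer than $8b$ columns are open. For every position
$(i,j)$ of a one in $\RPM{A}$,
\[
\rank A_{i..m,\,1..j}<8b\qquad\text{and}\qquad\rank A_{1..i,\,j..n}<8b.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:growth}, $A$ has no TP sub-matrix of order $4b$.
Lemma~\ref{lem:grid} then bounds the number of open columns.

By Lemma~\ref{lem:LU}, $(i,j)$ is a pivot. Let $V$ be the span of the vectors
stored in the open columns just after row $i$. Then $\dim V<8b$, and $V$ contains
$A_{i,*}$. By~\eqref{eq:rec} and induction, every later row of $A$ is a
combination of vectors of $V$ and of vectors of later pivots. The latter vanish
on the first $j$ columns. This proves the first inequality. The second follows
by transposition, since $\RPM{A^T}=\RPM{A}^T$.
\end{proof}

When $A$ is also non-singular, its pivots are the diagonal positions. The
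theorem then says that $A$ is quasiseparable of order less than $8b$.

\begin{remark}
The bounds are optimal up to a constant factor. The Pascal matrix
$\bigl[\binom{i+j}{i}\bigr]_{0\le i,j<h}$ is TP with $b=2h$, and the blocks at
its middle pivot have rank at least $b/4$. Integrality is essential: the Hilbert
matrix of order $n$ is TP, although its entries are fractions of $O(\log n)$
bits.
\end{remark}

\section{A test for integer matrices}\label{sec:integer}

In this section $A$ is any matrix of $b$-bit integers, and $k=\min(8b,m,n)$.
By Theorem~\ref{thm:structure}, we may reject as soon as more than $k$ columns
are open. This leaves $O(mk)$ vector operations. However, each vector has $n$
entries of up to $\beta$ bits, so the cost is still cubic in the dimension. We
now keep only $O(k)$ entries of each vector, without missing any violation in
the other columns.

\subsection{Selecting the columns}

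\begin{definition}
Suppose that $t$ pivots have been found above row $i$, and let
$q=\lfloor t/k\rfloor$. The \emph{anchor} $(\rho,\gamma)$ of row $i$ is pivot
number $(q-1)k$ if $q\ge2$, and $(0,0)$ otherwise. We put
\[
P_i=A_{\rho+1..m,\;1..\gamma},\qquad Q_i=A_{1..i,\;\gamma+1..n},\qquad
C_i=\CRP(P_i)\cup\CRP(Q_i).
\]
\end{definition}

At most $2k$ pivots lie in rows $\rho+1,\dots,i$. If $\gamma>0$, at least $k$ of
them lie above row $i$. The first property makes $C_i$ small, and the second
makes it sufficient.

\begin{lemma}\label{lem:caps}
If $A$ is TN, then $\rank P_i\le k$ and $\rank Q_i\le3k$.
\end{lemma}

\begin{proof}
Both $P_i$ and $A_{1..\rho,\,\gamma+1..n}$ have rank at most $k$, by
Theorem~\ref{thm:structure} and the trivial bound $\min(m,n)$. Rows
$\rho+1,\dots,i$ raise the dimension of the row space by at most $2k$.
\end{proof}

The next lemma does not assume that $A$ is TN.

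\begin{lemma}\label{lem:lead}
Suppose that Algorithm~\ref{alg:insert} reaches row $i$, and that at most $k$
columns were open after each earlier row. Then every non-zero value of $x$
during row $i$ has $\lead(x)\in C_i$.
\end{lemma}

\begin{proof}
The vector $x$ is a combination of the first $i$ rows. So if $\lead(x)>\gamma$,
then $\lead(x)\in\CRP(Q_i)$. It remains to prove, for $\gamma>0$, that the
restriction of $x$ to the first $\gamma$ columns is in the row space of $P_i$.

Let $W$ be the span of rows $\rho+1,\dots,m$ of $A$. Let $d_1<\dots<d_s$, with
$s\le k$, be the columns open after row $\rho$. No other column up to $\gamma$
can be open later. We show by induction on $l\le s$ that
\begin{quote}
from the end of the $l$-th pivot row below $\rho$ onwards, $u_{d_l}\in W$ as
long as $d_l$ is open.
\end{quote}
A vector stored in column $d_l$ is a combination of the current row and of
vectors held, at the start of that row, by open columns among
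$d_1,\dots,d_{l-1}$. By the induction hypothesis it lies in $W$ if the current
row comes after the $(l-1)$-th pivot row below $\rho$ (after row $\rho$ when
$l=1$). The $l$-th pivot row has its pivot to the right of $\gamma$. It therefore
either skips $d_l$ or overwrites $u_{d_l}$. This completes the induction.

At least $k\ge s$ pivot rows lie strictly between $\rho$ and $i$. So at the start
of row $i$, the vector of an open column $c$ lies in $W$ if $c\le\gamma$, and it
vanishes on the first $\gamma$ columns if $c>\gamma$. Since $x$ is a combination
of these vectors and of $A_{i,*}\in W$, the result follows.
\end{proof}

Row $i$ can thus be processed on the columns $C_i$ alone. The restriction of $x$
to them is zero only if $x$ is zero, and otherwise it has the same first
non-zero entry.

\subsection{Changing the selection}

Let $(\rho,\gamma)$ be the anchor of row $i-1$. A column that depends on earlier
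columns still does so after rows are deleted. Therefore
\begin{equation}\label{eq:cand}
\CRP(P_i)\subseteq\CRP(P_{i-1})\cup\{\gamma+1,\dots,\gamma'\},
\end{equation}
where $(\rho',\gamma')$ is the anchor of row $i$. In particular every column
$j\in C_i\setminus C_{i-1}$ is to the right of $\gamma$.

On the columns to the right of $\gamma$, a stored vector $u$ belongs to the row
space of $Q_{i-1}$. Let $E_d$, for $d\in\CRP(Q_{i-1})$, be the row of the reduced
echelon form of $Q_{i-1}$ that starts in column $d$. The missing entries of $u$
are then
\begin{equation}\label{eq:extend}
u[j]=\sum_{d\in\CRP(Q_{i-1})}u[d]\,E_d[j].
\end{equation}
This leads to Algorithm~\ref{alg:fast}.

\begin{algorithm}[htb]
\caption{Row insertion on selected columns}\label{alg:fast}
\begin{algorithmic}[1]
\State $k\gets\min(8b,m,n)$
\For{$i=1,\dots,m$}
  \State Update $\CRP(P_i)$; reject as soon as the rank exceeds $k$\label{line:P}
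  \State Update the reduced echelon form of $Q_i$; reject if the rank exceeds $3k$\label{line:Q}
  \State For each open $c$, obtain $u_c$ on $C_i$ from $u_c$ on $C_{i-1}$ by~\eqref{eq:extend}\label{line:ext}
  \State Process row $i$ as in Algorithm~\ref{alg:insert}, on the columns $C_i$ only\label{line:row}
  \State Reject if more than $k$ columns are open
\EndFor
\State accept
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Whether an $m\times n$ matrix $A$ of $b$-bit integers is TN can be decided
deterministically in
\[
\sO\bigl(mn\,b\,\min(b,m,n)^2\bigr)
\]
bit operations. If $A$ is TN, the same cost gives $\RPM{A}$ and a planar network
with $O((m+n)b)$ edges and positive rational weights whose path matrix is $A$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:fast} on $A$ and on $A^T$. By Lemma~\ref{lem:lead} and
\eqref{eq:extend}, it makes the same visits, with the same $\lambda_{i,c}$, as
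Algorithm~\ref{alg:insert} until it stops. Its three additional rejections
never occur on a TN matrix, by Theorem~\ref{thm:structure} and
Lemma~\ref{lem:caps}. By Theorem~\ref{thm:criterion}, both runs accept exactly
when $A$ is TN.

We now bound the cost of the run on $A$; the other run is symmetric. The anchor
changes at most $m/k$ times, and each change increases $\gamma$ by at least $k$.

\emph{Line~\ref{line:P}.} There is work only when the anchor changes. We scan
the candidates in~\eqref{eq:cand} from left to right, keeping a reduced echelon
basis of the columns seen. Each candidate costs $O(mk)$ operations. There are at
most $k+\gamma'-\gamma\le2(\gamma'-\gamma)$ of them, so the total is $O(mnk)$.

\emph{Line~\ref{line:Q}.} With the echelon form we keep the indices of at most
$3k$ rows of $A$ that span the row space of $Q_i$. Adding a row costs $O(nk)$
operations. When the anchor changes, we first rebuild the form from these rows,
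restricted to the new range of columns, in $O(nk^2)$ operations. The total is
again $O(mnk)$.

In these two lines, the entries of an echelon form are quotients of minors of
order $O(k)$ with a common denominator. All numbers, including partial sums,
have $O(k(b+\log k))=O(kb)$ bits.

\emph{Line~\ref{line:ext}.} Each new column costs $O(k^2)$ operations. There is
at most one new column when the anchor is unchanged, and at most $4k$ when it
changes. The total is $O(mk^2)$.

\emph{Line~\ref{line:row}.} A row makes at most $k+1$ visits, on vectors of
length at most $4k$. The total is $O(mk^2)$.

In these last two lines the numbers have $O(\beta)$ bits, by~\eqref{eq:beta}.
This includes the partial sums in~\eqref{eq:extend}, because the entries of $u$
have a common denominator, and so do those of the $E_d$.

An operation on rational numbers, with reduction to lowest terms, has
quasi-linear bit cost~\cite{vzGG}. The whole cost is therefore
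\[
\sO(mnk\cdot kb+mk^2\cdot\beta)=\sO(mn\,b\,k^2).
\]

On acceptance the pivots give $\RPM{A}$. The two runs give networks for $L$ and
$U'$, with $O(mk)$ and $O(nk)$ edges, in the factorization $A=LGU'$ from the
proof of Theorem~\ref{thm:criterion}. The entry $G_{t,t}$ is the inverse of the
leading entry of row $t$ of $U'$. That leading entry is the product of the at
most $k$ numbers $\lambda$ in the $t$-th pivot row of the second run, so $G$ is
computed within the same bound. Joining the two networks by $r$ edges with
weights $G_{t,t}$ gives a network for $A$.
\end{proof}

\section{Relation to matrix multiplication}\label{sec:real}

For real entries we count arithmetic operations and sign tests.

\subsection{A tile recursive algorithm}

The recursion below is the one devised by Sch\"onhage~\cite{Schonhage} for plane
rotations, and by Tiskin~\cite{Tiskin} for general pairwise elimination. A
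preliminary rank profile computation makes it sensitive to the rank.

\begin{theorem}\label{thm:upper}
Whether a real $m\times n$ matrix of rank $r\ge1$ is TN can be decided in
$O(mnr^{\omega-2})$ operations.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:insert} without line~\ref{line:reject}, and let $\Lambda$
be the table of the $\lambda_{i,c}$, with zeros at unvisited positions.
Acceptance can be read from $\Lambda$ in $O(mn)$ operations. By
Theorem~\ref{thm:criterion} it suffices to compute this table for $A$ and for
$A^T$. Only columns of $\CRP(A)$ can be visited. We find them in
$O(mnr^{\omega-2})$ operations~\cite{DPS13} and discard the others.

View the computation as an $m\times r$ array of cells. Cell $(i,c)$ receives a
vector $u$ from above, which is zero in the first row, and a vector $x$ from
the left. It sends downwards and to the right the pair
\[
\begin{cases}
(u,\ x)&\text{if }x[c]=0,\\
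(x/x[c],\ 0)&\text{if }x[c]\ne0\text{ and }u[c]=0,\\
(x/x[c],\ x/x[c]-u)&\text{otherwise.}
\end{cases}
\]
Thus it applies to $(u,x)$ a $2\times2$ matrix determined by $u[c]$ and $x[c]$.
Consequently an $h\times h$ tile of cells applies a $2h\times2h$ matrix $T$ to
its incoming vectors. Both $T$ and the tile's part of $\Lambda$ are determined by
the entries of those vectors in the $h$ columns of the tile.

We compute them by four recursive calls, on the north-west, north-east,
south-west and south-east quarters in this order. The input of each call, and
finally $T$, are obtained from the earlier results by a bounded number of
matrix products. The cost satisfies $F(h)=4F(h/2)+O(h^\omega)$, hence
$F(h)=O(h^\omega)$.

Take for $h$ the least power of two not below $r$, and pad with zeros. The
$\lceil m/h\rceil$ tiles, processed from top to bottom, cost $O(mr^{\omega-1})$.
\end{proof}

This also helps for integers too long for Theorem~\ref{thm:main} to be an
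improvement.

\begin{corollary}
Whether an $n\times n$ matrix of $b$-bit integers is TN can be decided in
$\sO(n^{\omega+1}b)$ bit operations, with error probability at most $1/3$.
\end{corollary}

\begin{proof}
Consider the numbers $\lambda_{i,c}$ that Algorithm~\ref{alg:insert} defines up
to the moment it stops. Call a prime bad if it divides one of their numerators
or denominators, or a denominator of a constant in the matrix multiplication
algorithm. By~\eqref{eq:beta} there are $O(n^2\beta)$ bad primes. Modulo any
other prime, the elimination makes the same visits up to that moment, and
computes the reductions of the same numbers.

Draw $2\beta+1$ distinct random primes below a large enough fixed power of
$2n\beta$. With probability at least $5/6$ none is bad. The tile recursion works
over any field. Applied to all $n$ columns, it gives the table modulo each prime
in $O(n^\omega)$ operations. Chinese remaindering and rational
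reconstruction~\cite{vzGG} then recover the entries in row order, in $\sO(\beta)$
bit operations each. We stop at the first rejection. Doing the same for $A^T$
gives the result.
\end{proof}

\subsection{A lower bound}

An algebraic computation tree is a finite tree that uses real constants, the
four arithmetic operations and sign tests, and never divides by zero. Lower
bounds for such trees in terms of matrix multiplication go back to
Lickteig~\cite{Lickteig}. We use three known results, in which
$\underline{R}(h)$ is the border rank of $h\times h$ matrix multiplication.
\begin{enumerate}
\item A square matrix is TP if and only if its \emph{initial} minors are
positive. These are the minors on consecutive rows and consecutive columns that
include the first row or the first column~\cite{GP,FZ}.
\item A division-free circuit computing a non-zero polynomial multiple of the
$n\times n$ determinant has $\Omega(\underline{R}(\lfloor n/4\rfloor))$
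multiplications~\cite{Andrews}.
\item One has $\underline{R}(h)\ge h^{\omega_0}$~\cite{Bini}.
\end{enumerate}

\begin{theorem}\label{thm:lower}
An algebraic computation tree that accepts all real TP matrices of order $n$ and
rejects all matrices with negative determinant has depth $\Omega(n^{\omega_0})$.
Hence the exponent of testing total nonnegativity in this model is $\omega_0$.
\end{theorem}

\begin{proof}
Let $D$ be the depth. Represent the value at each node by a numerator and a
denominator, following the usual rules for fractions without simplifying. Each
of these polynomials has a division-free circuit of size $O(D)$. By (2) and (3),
it suffices to show that one of them is a non-zero multiple of the determinant.

Let $H$ be the set of singular matrices whose initial minors, other than the
determinant, are all positive. These other minors do not involve the entry
$(n,n)$, and its cofactor is one of them. So $H$ is the graph of a rational
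function of the remaining entries, over an open set. This set is non-empty
because TP matrices exist. As the determinant is irreducible, it divides every
polynomial that vanishes on $H$.

Suppose that it divides none of the non-zero polynomials of the tree. Their
product is then non-zero at some $A_0\in H$, and all matrices near $A_0$ follow
the same path. But raising the entry $(n,n)$ of $A_0$ gives a TP matrix by (1),
whereas lowering it gives a negative determinant. This is a contradiction.

The statement on the exponent follows with Theorem~\ref{thm:upper}.
\end{proof}

\end{document}
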